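\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Stability for a Class of\\ Sparse Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse signals are commonly recovered by minimizing the $\ell_1$-norm under a
bound on the residual, and prior knowledge of the signal may add linear
inequalities to the model. Xu and Zhao proved a stability theorem for such
problems under the restricted weak range space property (RSP). Their proof
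constructs a dual feasible point for an approximating linear program, inserts it
into the optimality conditions, and returns to the original problem through a
projection lemma. We give a proof without these steps. The RSP bounds the excess
of $\|x\|_1$ over the optimal value directly, and Hoffman's lemma turns this
excess into a distance. The theorem follows with the same Robinson constant and
with its factor $2$ removed. The same inequality also yields a bound that needs
no polytope approximation.
\end{abstract}

\section{Introduction}
Many recovery problems ask for a sparse vector that fits noisy measurements and
obeys known linear restrictions. Fix matrices $A\in R^{m\times n}$,
$B\in R^{l\times n}$ and $U\in R^{m\times h}$ of full row rank, vectors
$y\in R^m$ and $b\in R^l$, a number $\varepsilon>0$, and weights
$a_1,a_2,a_3\ge0$ with sum $1$. Put
\[
\rho(r)=a_1\|r\|_2+a_2\|U^Tr\|_\infty+a_3\|U^Tr\|_1,
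\qquad \phi(x)=U^T(Ax-y).
\]
Xu and Zhao \cite{XZ} studied the model
\begin{equation}\label{l0}
\min_x\{\|x\|_0:\ \rho(y-Ax)\le\varepsilon,\ Bx\le b\},
\end{equation}
in which $\|x\|_0$ is the size of the support of $x$, together with its convex
relaxation
\begin{equation}\label{l1}
\min_x\{\|x\|_1:\ \rho(y-Ax)\le\varepsilon,\ Bx\le b\}.
\end{equation}
Quadratically constrained basis pursuit and the Dantzig selector are instances
of \eqref{l1}. A stability theorem for \eqref{l1} estimates the distance from a
vector $x$ to the solution set by means of the noise level and the quantity
\[
\sigma_k(x)_1=\min_z\{\|x-z\|_1:\ \|z\|_0\le k\}.
\]

The classical theorems of this kind assume a restricted isometry property or a
robust null space property; see \cite{FR}. Zhao, Jiang and Luo \cite{ZJL} worked
with the milder weak RSP, which allows multiple solutions, and expressed their
bounds through the error bound of Hoffman \cite{Hoffman} and Robinson
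\cite{Robinson}. Zhao and Li \cite{ZL} carried this approach over to Dantzig
selectors and the LASSO, and Xu and Zhao \cite[Theorem~4.4]{XZ} extended it to
\eqref{l1}.

The proof in \cite{XZ} is the only one known to us, and it follows the scheme of
\cite{ZJL,ZL}. Problem \eqref{l1} is approximated by a linear program, whose
solutions are described by strong duality. A dual feasible vector with nine
blocks is then built from the RSP, and Hoffman's lemma is applied to the
optimality conditions. Finally, a lemma on projections onto three convex sets
leads back to \eqref{l1}, at the cost of a factor $2$.

In this paper we prove the theorem in two steps. The first compares $\|x\|_1$
with the optimal value of \eqref{l1} itself (Lemma~\ref{gap}). The second applies
Hoffman's lemma to reach a point of the approximate feasible set whose norm does
not exceed that value. This point need not be optimal for any linear program.
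Consequently we need no strong duality, no construction of a dual vector and no
projection lemma. The only result that we quote is Hoffman's lemma, which
defines the constant in the theorem.

The ingredients have the following sources. The use of Hoffman's lemma in this
setting, and the H\"older estimates in Lemma~\ref{gap}, come from
\cite{ZJL,ZL,XZ}. Testing a certificate against the difference of two vectors is
a standard device in sparse recovery and regularization \cite{Fuchs,BO,FR}.
Applying Hoffman's lemma to a level set is familiar from the theory of weak sharp
minima \cite{BF}. Our contribution is to combine them so that the dual
construction is avoided and the constant of \cite{XZ} is retained.

Section~\ref{sec:rsp} recalls the restricted weak RSP and carries out the first
step. Section~\ref{sec:approx} describes the polytope that occurs in the
statement of the theorem, and Section~\ref{sec:main} gives the theorem and the
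second step. Special cases and a bound without the polytope are treated in
Section~\ref{sec:special}.

\section*{Notation}
Inequalities, absolute values $|u|$ and positive parts $u^+$ of vectors are taken
entrywise. We write $e$ for a vector of ones and $I$ for an identity matrix. The
columns of $U$ indexed by $\mho$ form the matrix $U_\mho$, and
$\|M\|_{p\to q}=\max\{\|Mu\|_q:\|u\|_p\le1\}$. Euclidean distance to a set is
denoted by $\dist$. The exponents $c,d,\widehat d\in[1,\infty]$ are arbitrary,
and $c',d'$ are conjugate to $c,d$.

As in \cite[Theorem~4.4]{XZ}, the matrix $C=[A^T,B^T]^T$ is assumed to have full
row rank. The equations $Ax=y$, $Bx=b$ are then solvable, so \eqref{l1} is
feasible. Its solution set $S$ is therefore nonempty and compact. Its optimal
value is denoted by $\theta^*$.

\section{Restricted weak range space property}\label{sec:rsp}
We begin with the assumption on $A$ and $B$.

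\begin{definition}[\cite{XZ}]\label{rsp}
The pair $(A^T,B^T)$ has the \emph{restricted weak RSP of order $k$} if, whenever
$J_1,J_2\subseteq\{1,\dots,n\}$ are disjoint and $|J_1|+|J_2|\le k$, one can find
$\nu\in R^m$ and $\mu\in R^l$ with $\mu\le0$ such that $\eta=A^T\nu+B^T\mu$
equals $1$ on $J_1$, equals $-1$ on $J_2$, and satisfies $\|\eta\|_\infty\le1$.
\end{definition}

The constants of \cite{XZ} are
\begin{gather*}
\vartheta(c)=\|(CC^T)^{-1}C\|_{\infty\to c},\qquad
\Upsilon(d,\widehat d)=\vartheta(\widehat d)\,
\max_{\mho}\|U_\mho^{-1}\|_{\widehat d\to d},\\
\hat\Upsilon=\max\{\vartheta(1),\Upsilon(1,1),\Upsilon(\infty,\infty)\},
\end{gather*}
where $U_\mho$ runs over the invertible $m\times m$ submatrices of $U$. We
collect them in
\begin{equation}\label{Gamma}
\Gamma(x)=2\sigma_k(x)_1+\varepsilon\hat\Upsilon
+\Upsilon(d,\widehat d)\|\phi(x)\|_{d'}+\vartheta(c)\|Bx-b\|_{c'}.
\end{equation}

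\begin{lemma}\label{gap}
If $(A^T,B^T)$ has the restricted weak RSP of order $k$, then
$\|x\|_1-\theta^*\le\Gamma(x)$ for every $x\in R^n$.
\end{lemma}

\begin{proof}
Fix $z\in S$. Among $k$ entries of $x$ of largest absolute value, let $J_1$ index
the positive ones and $J_2$ the negative ones, and take $\eta,\nu,\mu$ from
Definition~\ref{rsp}. Then $\eta^Tx\ge\|x\|_1-2\sigma_k(x)_1$ and
$\eta^Tz\le\|z\|_1=\theta^*$, so
\begin{equation}\label{pair}
\|x\|_1-\theta^*\le2\sigma_k(x)_1+\nu^TA(x-z)+\mu^TB(x-z).
\end{equation}
The stacked vector $(\nu,\mu)$ equals $(CC^T)^{-1}C\eta$. Hence $\|\nu\|_p$ and
$\|\mu\|_p$ are at most $\vartheta(p)$ for all $p\in[1,\infty]$. Since $\mu\le0$
and $Bz\le b$,
\begin{equation}\label{Bterm}
\mu^TB(x-z)\le\mu^T(Bx-b)\le\vartheta(c)\|Bx-b\|_{c'}.
\end{equation}
For any $r\in R^m$ and any invertible $U_\mho$, H\"older's inequality gives
\[
\nu^Tr\le\vartheta(1)\|r\|_2,\qquad
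\nu^Tr=(U_\mho^{-1}\nu)^T(U_\mho^Tr)\le\Upsilon(d,\widehat d)\|U^Tr\|_{d'}.
\]
Average the first bound and the cases $d=\widehat d=1$ and $d=\widehat d=\infty$
of the second, with weights $a_1,a_2,a_3$. This gives
$\nu^Tr\le\hat\Upsilon\rho(r)$. As $\rho(y-Az)\le\varepsilon$, we obtain
\begin{equation}\label{Aterm}
\nu^TA(x-z)=\nu^T(Ax-y)+\nu^T(y-Az)
\le\Upsilon(d,\widehat d)\|\phi(x)\|_{d'}+\varepsilon\hat\Upsilon.
\end{equation}
Substituting \eqref{Bterm} and \eqref{Aterm} into \eqref{pair} proves the lemma.
\end{proof}

\section{Approximation of the solution set}\label{sec:approx}
The theorem of \cite{XZ} is stated in terms of a polytope
$P_0=\{r\in R^m:M^Tr\le e\}$ containing the Euclidean unit ball. The columns of
$M$ are Euclidean unit vectors, among them the coordinate vectors and their
negatives. With $P_0$ in place of the ball, and with slack variables
$q=(t,s,\xi,v)\in R^n\times R\times R\times R^h$, the constraints of \eqref{l1}
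become $q\ge0$ and
\begin{gather*}
\pm x+t\ge0,\qquad -a_1s-a_2\xi-a_3e^Tv\ge-\varepsilon,\qquad
M^TAx+se\ge M^Ty,\\
\pm U^TAx+\xi e\ge\pm U^Ty,\qquad \pm U^TAx+v\ge\pm U^Ty,\qquad -Bx\ge-b.
\end{gather*}
Listing the rows in this order, upper signs first, we abbreviate the system as
\begin{equation}\label{system}
Fx+Gq\ge g,\qquad q\ge0.
\end{equation}
Let $f=(e,0,0,0)$. Every solution of \eqref{system} satisfies
$\|x\|_1\le e^Tt=f^Tq$.

The corresponding approximation of $S$ is
\[
X=\{x:\ \|x\|_1\le\theta^*,\ \text{$(x,q)$ solves \eqref{system} for some $q$}\},
\]
and our assumption on the polytope is
\begin{equation}\label{approx}
\dist(\hat x,S)\le\varepsilon'\qquad\text{for all }\hat x\in X.
\end{equation}
In \cite{XZ} it is assumed that two sets $\Omega^*$ and $\Omega_{P_0}$ of vectors
$(x,r,s,\xi,v)$ are within Hausdorff distance $\varepsilon'$. Their projections
onto the variable $x$ are $S$ and $X$. Projection does not increase distances, so
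that assumption implies \eqref{approx}.

\begin{remark}
The polytope is given in the theorem, so its existence plays no part in the
proof. It is easily seen, however, that \eqref{approx} can be met for any
$\varepsilon'>0$. Add columns to $M$ one at a time from a dense sequence of unit
vectors. Eliminating $q$ shows that $X$ is defined by $\|x\|_1\le\theta^*$ and
the constraints of \eqref{l1}, with $\max_i(M^T(y-Ax))_i$ in place of
$\|y-Ax\|_2$. These compact sets decrease to $S$, so one of them lies in the open
$\varepsilon'$-neighbourhood of $S$.
\end{remark}

\section{Main result}\label{sec:main}
We use Hoffman's lemma in the following form; see also \cite[Lemma~2.4]{ZJL}.

\begin{lemma}[Hoffman \cite{Hoffman}, Robinson \cite{Robinson}]\label{hoffman}
Let $M_1,M_2$ be matrices with the same number of columns. There is a constant
$\sigma(M_1,M_2)$, depending on these matrices only, with the following property.
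For all $p_1,p_2$ such that $Q=\{u:M_1u\le p_1,\ M_2u=p_2\}$ is nonempty, and for
all $u$,
\[
\dist(u,Q)\le\sigma(M_1,M_2)
\bigl\{\|(M_1u-p_1)^+\|_1+\|M_2u-p_2\|_1\bigr\}.
\]
\end{lemma}

We call the expression in braces the \emph{violation} of the system at $u$. The
Robinson constant of \cite{XZ} is $\sigma'=\sigma(M_1',M_2')$, where
\begin{equation}\label{matrices}
M_1'=\begin{bmatrix}-F&-G&0\\0&0&G^T\\0&-I&0\\0&0&-I\end{bmatrix},\qquad
M_2'=\begin{bmatrix}0&0&F^T\\0&f^T&-g^T\end{bmatrix}
\end{equation}
act on vectors $u=(x,q,w)$. These are the matrices in \cite[equation~(16)]{XZ},
with $D^1=-[F,G]$, $D^2=G^T$ and $D^3=[0,-I]$. Only the position of the rows for
$Bx\le b$ differs, and the order of the rows is irrelevant in
Lemma~\ref{hoffman}.

\begin{theorem}\label{main}
Let $C$ have full row rank, let $P_0$ satisfy \eqref{approx}, and let $(A^T,B^T)$
have the restricted weak RSP of order $k$. Then for every $x\in R^n$ some optimal
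solution $x^*$ of \eqref{l1} satisfies
\begin{equation}\label{bound}
\begin{split}
\|x-x^*\|_2\le\varepsilon'+\sigma'\Bigl\{&2\sigma_k(x)_1+\varepsilon\hat\Upsilon
+\Upsilon(d,\widehat d)\|\phi(x)\|_{d'}+\vartheta(c)\|Bx-b\|_{c'}\\
&+\|(Bx-b)^+\|_1+\bigl(\rho(y-Ax)-\varepsilon\bigr)^+\Bigr\}.
\end{split}
\end{equation}
If $x$ is feasible for \eqref{l1}, the last two terms vanish and
$\|x-x^*\|_2\le\varepsilon'+\sigma'\Gamma(x)$.
\end{theorem}

\begin{proof}
Let $V(x)$ be the sum of the last two terms in the braces. Choose $t\ge|x|$ with
$e^Tt=\max\{\|x\|_1,\theta^*\}$, and put
\[
q=\bigl(t,\ \|y-Ax\|_2,\ \|\phi(x)\|_\infty,\ |\phi(x)|\bigr).
\]
The columns of $M$ are unit vectors, so $(x,q)$ satisfies every row of
\eqref{system} except possibly those containing $\varepsilon$ or $b$. These rows
are violated by $V(x)$ in total.

Let $Q$ be the set of all $(\hat x,\hat q,w)$ such that
\begin{equation}\label{Q}
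F\hat x+G\hat q\ge g,\quad G^Tw\le0,\quad \hat q\ge0,\quad w\ge0,\quad
F^Tw=0,\quad f^T\hat q-g^Tw=\theta^*.
\end{equation}
The matrices of this system are $M_1'$ and $M_2'$, and its violation at $(x,q,0)$
is
\[
V(x)+(\|x\|_1-\theta^*)^+.
\]
This is zero when $x\in S$, so $Q$ is nonempty. For general $x$,
Lemmas~\ref{gap} and~\ref{hoffman} give a point $(\hat x,\hat q,w)\in Q$ with
\[
\|x-\hat x\|_2\le\sigma'\{V(x)+\Gamma(x)\}.
\]
By \eqref{Q},
\[
\|\hat x\|_1-\theta^*\le f^T\hat q-\theta^*=g^Tw
\le(F\hat x+G\hat q)^Tw=\hat q^{\,T}G^Tw\le0.
\]
Thus $\hat x\in X$, and \eqref{approx} provides $x^*\in S$ with
$\|\hat x-x^*\|_2\le\varepsilon'$. The triangle inequality gives \eqref{bound}.
\end{proof}

Theorem~4.4 of \cite{XZ} asserts the same two bounds with $2\sigma'$ in place of
$\sigma'$, and so it follows from Theorem~\ref{main}. Solutions of \eqref{l0} are
feasible for \eqref{l1}, so each lies within $\varepsilon'+\sigma'\Gamma(x)$ of
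$S$. Under the same hypotheses, this gives \cite[Corollary~4.5]{XZ}.

The variable $w$ appears in \eqref{Q} only to make the constant exactly
$\sigma'$. If one accepts the Robinson constant of the smaller system formed by
\eqref{system} and $f^Tq\le\theta^*$, then $w$ and the last display of the proof
can be dropped.

\section{Special cases and a bound without the polytope}\label{sec:special}
If one of $a_1,a_2,a_3$ is zero, the corresponding estimate is absent from the
average in the proof of Lemma~\ref{gap}. The matching entry $\vartheta(1)$,
$\Upsilon(1,1)$ or $\Upsilon(\infty,\infty)$ may then be deleted from
$\hat\Upsilon$, which recovers \cite[Table~1]{XZ}. If $a_1=0$, then $X=S$ and
\eqref{bound} holds with $\varepsilon'=0$.

The constant $\sigma'$ depends on $y$, $b$, $\varepsilon$ and $P_0$, all of which
enter \eqref{matrices}. Lemma~\ref{gap} involves no polytope, and it allows us to
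remove this dependence together with the term $\varepsilon'$. We fix the value of
$Ax$ at an optimal solution, a device used for error bounds by Luo and Tseng
\cite{LT}. Related Lipschitz estimates for solution maps of $\ell_1$ problems can
be found in \cite{MWY,YYZ}.

\begin{proposition}\label{free}
Let $C$ have full row rank and let $(A^T,B^T)$ have the restricted weak RSP of
order $k$. There is a constant $\sigma_0$, depending only on $A$ and $B$, such
that for every $x\in R^n$,
\[
\dist(x,S)\le\sigma_0\bigl\{(1+\|A\|_{1\to1})\,\Gamma(x)+\|(Bx-b)^+\|_1\bigr\}.
\]
\end{proposition}

\begin{proof}
Fix $z\in S$, and let $\sigma_0$ be the constant of Lemma~\ref{hoffman} for the
system
\[
\pm\hat x-\hat t\le0,\qquad e^T\hat t\le\theta^*,\qquad B\hat x\le b,\qquad
A\hat x=Az.
\]
Its matrices depend only on $A$ and $B$. It is solved by $(z,|z|)$, and every
solution has $\hat x\in S$. By Lemma~\ref{gap}, its violation at $(x,|x|)$ is at
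most
\[
\Gamma(x)+\|(Bx-b)^+\|_1+\|A(x-z)\|_1.
\]
The proof of \eqref{Aterm} used no property of $(\nu,\mu)$ other than
$\|A^T\nu+B^T\mu\|_\infty\le1$. It therefore applies to $\mu=0$ and
$\nu=\sign(A(x-z))/\|A\|_{1\to1}$, and gives
$\|A(x-z)\|_1\le\|A\|_{1\to1}\Gamma(x)$. Lemma~\ref{hoffman} completes the proof.
\end{proof}

Finally, suppose that the constraint $Bx\le b$ is absent, so that
Definition~\ref{rsp} is the weak RSP of \cite{ZJL}. For feasible $x$, both terms
in the middle of \eqref{Aterm} are at most $\varepsilon\hat\Upsilon$. Using this
in \eqref{pair} and in the last proof, we get
\[
\dist(x,S)\le2\sigma_0\,\sigma_k(x)_1
+2\sigma_0(1+\|A\|_{1\to1})\hat\Upsilon\,\varepsilon .
\]
Neither coefficient depends on $y$ or $\varepsilon$.

\section{Conclusion}
The stability theorem of Xu and Zhao follows from the inequality
$\|x\|_1-\theta^*\le\Gamma(x)$ and one application of Hoffman's lemma. The
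restricted weak RSP is needed only for that inequality. The argument keeps the
original constants and halves the coefficient of $\sigma'$. With a different
Robinson constant, determined by $A$ and $B$ alone, it also dispenses with the
polytope.

\end{document}
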